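# Average-Case Spark without Incoherence: Delsarte-Goethals Frames of Every Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—A code with small minimum distance may still correct almost every erasure pattern that its redundancy allows. The null space of an $M\times N$ extended Delsarte-Goethals frame has redundancy $M$, but binary Dirac combs limit its minimum distance, the spark, to $O(\sqrt M)$. This paper asks when the first dependency appears if columns are drawn at random. For Delsarte-Goethals frames of every order, including those of spark three, $M$ random columns form a basis with probability tending to one. For $k\le M-C\log N$, almost every $k$-sparse vector on most supports is determined by its noiseless measurements. Small coherence is not required. The main tool is a Littlewood-Offord inequality that assumes no independence between coordinates. It implies that $M$ independent copies of a finitely valued random vector in $\mathbb C^M$ form a basis with probability tending to one, provided every subspace of codimension $d$ has probability at most $\gamma(d)$, for a fixed summable sequence $\gamma<1$.**

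## I. Introduction

In compressed sensing, a $k$-sparse vector $\alpha$ is observed through $f=\Phi\alpha$, where $\Phi$ is an $M\times N$ matrix. Whether $f$ determines $\alpha$ depends on the linear dependencies among the columns of $\Phi$. These can be measured in two ways.

**Worst-case spark [1], [2]:** The spark is the least number of dependent columns. Jafarpour, Duarte, and Calderbank [1] used self-dual codes to find $2\sqrt M$ dependent columns in the extended Delsarte-Goethals frames, and described the null space in terms of such Dirac combs.

**Average-case spark:** Draw columns at random, without replacement, until they become dependent. The number drawn is at most $M+1$. For tight frames of small coherence, $cM/\log N$ random columns are well conditioned and most vectors supported on them can be recovered [3]–[7]. Linear sparsity was recently reached for randomly subsampled unitary matrices with $N=O(M)$ [8]. Limiting spectral laws for random subframes [9], [10] control the rank only up to $o(M)$. None of these results decides whether the many short dependencies of a Delsarte-Goethals frame lower its average-case spark.

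In this paper, we show that they do not. For the Delsarte-Goethals frames and their extensions, uniformly in the order $r$:

(i) the average-case spark equals $M+1$ with probability tending to one;

(ii) if $k\le M-C\log N$, then with probability tending to one the span of $k$ random columns contains no other column. Almost every vector on such a support is the unique sparsest solution of $f=\Phi\alpha$.

The best earlier range known to us for the uniqueness in (ii) is $k\le cM/\log N$, under a coherence assumption [4], [5]. Statement (ii) concerns exact identifiability. It makes no claim about efficient decoding or stability under noise.

Statement (i) is a singularity problem for a random matrix whose columns may carry only $2\log_2M$ random bits each. For independent entries, the problem was solved by Komlós [11], and the sharp exponential rate for random signs is due to Tikhomirov [12]. Results for dependent entries use special structure, such as fixed row sums [13] or log-concavity [14]. We prove two general theorems. The first says that, over $\mathbb C$, a subspace bound of the type due to Odlyzko [15] implies nonsingularity by itself (Corollary 3.1). The second needs only a fourth-moment condition and the absence of nearly parallel columns (Theorem 4.1). It covers projective 2-designs with coherence bounded away from one, and sign matrices with i.i.d. rows whose entries are unbiased and six-wise independent.

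Section II reviews the frames and the results we use. Section III proves the Littlewood-Offord inequality. Section IV studies the null space of a random submatrix. Section V proves (i) and (ii), and Section VI concludes.

## II. Background and Notation

### A. Random Columns

Write $[M]=\{1,\dots,M\}$, and let $z(j)$ be the $j$th entry of a vector $z$. A *circuit* in a list of vectors is a minimal dependent sublist. The *coherence* of a matrix with unit columns is the largest modulus of an inner product between two different columns. Logarithms are natural unless a base is shown, and $M$ is assumed sufficiently large. The random vector $X$ always takes finitely many values, and $X_1,X_2,\dots$ are independent copies of it.

The first theorem below is the benchmark for (ii). The second is used in our proofs.

*Theorem 2.1 (Tropp [5, Prop. 2]):* Let $\Phi$ be a unit-norm tight frame with coherence at most $c/\log N$, and let $k\le cM/\log N$. For a uniformly random $k$-set $S$, with probability $1-O(1/N)$, almost every $\alpha$ supported on $S$ is the unique sparsest representation of $\Phi\alpha$.

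*Theorem 2.2 (Kolmogorov-Rogozin [16]):* Let $W_1,\dots,W_n$ be independent real random variables, and let $\pi_l=\sup_z\Pr[W_l=z]$. Then, with $C$ absolute,
$$\Pr\Big[\sum_l W_l=0\Big]\le C\Big(\sum_l(1-\pi_l)\Big)^{-1/2}.$$

*Definition 2.1:* A random vector $X\in\mathbb C^M$ is *$\gamma$-evasive* if $\Pr[X\in V]\le\gamma(d)$ for every subspace $V$ of codimension $d\ge1$. It is *$K$-regular*, where $K\ge1$, if $\|X\|_2=1$, $\mathbb E XX^\dagger=I/M$, and
$$\operatorname{Var}(X^\dagger AX)\le K\|A\|_F^2/M^2\quad\text{for every Hermitian }A.$$

*Lemma 2.1:* A $K$-regular vector is $\gamma$-evasive with $\gamma(d)=K/(K+d)$. Moreover, $\mathbb E|X^\dagger y|^4\le 2K\|y\|_2^4/M^2$ for every $y$.

*Proof:* Let $A$ be the orthogonal projection onto $V^\perp$. Then $X^\dagger AX$ has mean $d/M$ and second moment at most $(d^2+Kd)/M^2$. By Cauchy-Schwarz, it is nonzero with probability at least $d/(d+K)$. The case $d=1$ of the second moment bound gives the last claim. ■

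### B. Delsarte-Goethals Frames

Let $M=2^m$ and $0\le r\le(m-1)/2$. We allow either parity of $m$. Identify $\mathbb F_2^m$ with $\mathbb F_{2^m}$, and let $DG(m,r)$ be the space of matrices of the symmetric bilinear forms
$$\operatorname{Tr}\Big(c_0xy+\sum_{j=1}^r c_j\big(xy^{2^j}+x^{2^j}y\big)\Big),\qquad c_j\in\mathbb F_{2^m}.$$
Unless all $c_j$ vanish, the radical is the root set of a nonzero polynomial of degree at most $2^{2r}$. Thus $DG(m,r)$ has $M^{r+1}$ members, and its nonzero members have rank at least $m-2r$.

The Delsarte-Goethals frame (DGF) of order $r$ [3], [17] has the $M^{r+2}$ columns
$$\varphi_{P,b}(x)=M^{-1/2}\,i^{\,x^\top Px+2b^\top x},\qquad P\in DG(m,r),\ b\in\mathbb F_2^m,$$
with exponents computed modulo 4. The extended frame (EDGF) [1] also contains the columns of the identity matrix. Columns with the same $P$ are orthonormal, and the standard Gauss sum calculation [17] gives
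$$|\varphi_{P,b}^\dagger\varphi_{P',b'}|^2\le2^{-\operatorname{rank}(P\oplus P')}.\tag{1}$$
Hence the coherence is always at most $1/\sqrt2$. When $r=(m-1)/2$, every symmetric matrix occurs. There are then three columns that depend only on the first bit of $x$, so the spark is three.

The next lemma is a variant of the known 2-design property of complete sets of mutually unbiased bases and of stabilizer states [18], [19].

*Lemma 2.2:* A uniformly random column of a DGF or an EDGF is $1$-regular.

*Proof:* The form $Q(x)=x^\top Px$ satisfies $Q(x\oplus a)=Q(x)+Q(a)+2x^\top Pa$ modulo 4. Therefore
$$\varphi_{P,b}^\dagger A\varphi_{P,b}=\frac1M\sum_a(-1)^{b^\top a}\,i^{Q(a)}\sum_xA_{x,x\oplus a}(-1)^{x^\top Pa}.$$
The mean over $b$ is $\operatorname{tr}A/M$. For $a\ne0$, the linear map $P\mapsto Pa$ is injective on $DG(m,0)$, so $Pa$ is uniform on $\mathbb F_2^m$. By orthogonality of characters, first in $b$ and then in $Pa$, the variance is $M^{-2}\sum_{x\ne x'}|A_{x,x'}|^2$.

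In an EDGF, the identity columns give the same mean, and each has probability at most $M^{-2}$. They add at most $M^{-2}\sum_x|A_{x,x}|^2$ to the variance. ■

## III. Evasive Random Vectors

Lemma 2.1 allows a hyperplane to contain half of the columns. We must show that a hyperplane spanned by random columns contains almost none. The following inequality is the main step.

*Theorem 3.1:* Let $0<\theta\le1$, let $t\ge2$ be an integer, and put $n=t^4$. Let $M\ge\exp\exp(n^5)$, and let $X\in\mathbb C^M$ be $\gamma$-evasive. To each tuple $u\in[M]^n$ attach an arbitrary linear form
$$v_u(z)=\sum_{l=1}^na_{u,l}\,z(u_l)$$
such that $J_u=\{l:a_{u,l}\ne0\}$ has at least $\theta n$ elements. If $u$ is uniform and independent of $X$, then
$$\Pr[v_u(X)=0]\le C_\theta\big(\gamma(t)+1/t\big).$$

The proof replaces coordinates by labels from a finite alphabet, and then conditions on enough information to make the labels nearly independent. Step 2 is an instance of the sampling lemma of [20]. Step 3 is the pinning argument of Montanari [21] and of Raghavendra and Tan [22].

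*Proof:* We may assume that $t$ is large. Put $T=n^2$. Let $u[l\to j]$ denote $u$ with its $l$th entry replaced by $j$.

*Step 1: Labels.* Draw independent uniform tuples $w^1,\dots,w^T$. Let $F$ be the span of the coordinate forms $z\mapsto z(w^\tau_l)$, so that $\dim F\le n^3$. For $l\in[n]$, $j\in[M]$ and $\tau\in[T]$, write $w=w^\tau[l\to j]$ and define
$$f_{l,j,\tau}(z)=z(j)-v_w(z)/a_{w,l}\quad\text{if }l\in J_w,$$
and $f_{l,j,\tau}=0$ otherwise. In both cases $f_{l,j,\tau}\in F$. The *label* $\xi_{l,j}$ is the least $\tau$ with $X(j)=f_{l,j,\tau}(X)$, or $0$ if there is none.

Fix $l$, and condition on $X$ and $u_l$. The $T+1$ tuples $u,w^1[l\to u_l],\dots,w^T[l\to u_l]$ are then i.i.d. Call a tuple $w$ good if $l\in J_w$ and $v_w(X)=0$. If $u$ is good and $\xi_{l,u_l}=0$, then $u$ is the only good tuple in this list. That event has probability at most $1/(T+1)$. Summing over $l$, we can fix $w^1,\dots,w^T$ so that
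$$\Pr\big[v_u(X)=0\text{ and }\xi_{l,u_l}=0\text{ for some }l\in J_u\big]\le1/n.\tag{2}$$

*Step 2: Relations in $F$.* For $\boldsymbol\tau\in[T]^n$, put
$$g_{u,\boldsymbol\tau}=\sum_la_{u,l}f_{l,u_l,\tau_l}\in F.$$
Draw $R=n^4T^n$ independent copies of this form, with $(u,\boldsymbol\tau)$ uniform. Let $F_X$ be the span of the copies that vanish at $X$. For fixed copies, $F_X$ takes at most $(R+1)^{n^3}$ values.

In any list of $R+1$ members of $F$, consider those that vanish at $X$ and lie outside the span of the other members vanishing at $X$. They are linearly independent, so there are at most $n^3$ of them. By symmetry, a fresh copy vanishes at $X$ without lying in $F_X$ with probability at most $n^3/R$. Summing over $\boldsymbol\tau$, we can fix the $R$ copies so that
$$\Pr\big[g_{u,\boldsymbol\tau}(X)=0\text{ and }g_{u,\boldsymbol\tau}\notin F_X\text{ for some }\boldsymbol\tau\big]\le1/n.\tag{3}$$

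*Step 3: Pinning.* Write $\xi_u=(\xi_{l,u_l})_{l\le n}$. Draw independent uniform tuples $h^1,\dots,h^T$, and put
$$Y_p=(F_X,\xi_{h^1},\dots,\xi_{h^p}),\qquad\Psi(p)=\mathbb E_{h,u}\sum_lH(\xi_{l,u_l}\mid Y_p).$$
The entropies refer to the randomness of $X$ only. We have $0\le\Psi(p)\le n\log(T+1)$, and the chain rule gives
$$\mathbb E\,H(\xi_u\mid Y_p)=\sum_l\mathbb E\,H(\xi_{l,u_l}\mid Y_p,\xi_{1,u_1},\dots,\xi_{l-1,u_{l-1}})\ge\Psi(p+1).$$
Indeed, $u_1,\dots,u_{l-1}$ may be replaced by the first $l-1$ entries of $h^{p+1}$, and further conditioning cannot increase entropy. By telescoping, we can fix $p<T$ and the tuples $h$ so that $Y=Y_p$ satisfies
$$\mathbb E_u\Big[\sum_lH(\xi_{l,u_l}\mid Y)-H(\xi_u\mid Y)\Big]\le\frac{\log(n^2+1)}n.$$
The left side is the mean relative entropy between the law of $\xi_u$ given $Y$ and the product of its marginals. Let $\delta(u,Y)$ be the total variation distance between these laws. The inequalities of Pinsker and Jensen give
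$$\mathbb E\,\delta(u,Y)\le n^{-1/4}=1/t.\tag{4}$$

For fixed $u$, the pair $(Y,\xi_u)$ takes at most
$$\Gamma=(R+1)^{n^3}(T+1)^{nT}=\exp O(n^4\log n)$$
values. Since $t$ is large, $t2^\Gamma+n\le M/t$.

*Step 4: Frozen labels.* If $\xi_{l,j}\ne0$, let $\zeta_{l,j}$ be the class of $f_{l,j,\xi_{l,j}}$ in $F/F_X$. Otherwise let $\zeta_{l,j}$ be a special symbol $*$. Define the event
$$Z_u:\qquad\zeta_{l,u_l}\ne*\ \text{ for all }l\in J_u,\quad\text{and}\quad\sum_{l\in J_u}a_{u,l}\,\zeta_{l,u_l}=0.$$
Suppose that the labels on $J_u$ are nonzero and that $\boldsymbol\tau$ agrees with them. Then $v_u(X)=g_{u,\boldsymbol\tau}(X)$, and $Z_u$ says that $g_{u,\boldsymbol\tau}\in F_X$. Hence $Z_u$ implies $v_u(X)=0$. In the other direction, (2) and (3) give
$$\Pr[v_u(X)=0]\le\Pr[Z_u]+2/n.\tag{5}$$

Given $Y$, call $(l,j)$ *frozen* if $\zeta_{l,j}$ equals some class in $F/F_X$ with conditional probability greater than $1-t^{-2}$. Call that class dominant. We show that $Z_u$ rarely occurs together with many frozen pairs.

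Fix $l$ and all entries of $u$ except the $l$th. For each $j$ with $l\in J_{u[l\to j]}$, define two events depending on $X$:

- $B_j$: the pair $(l,j)$ is frozen, but $\zeta_{l,j}$ is not the dominant class.
- $D_j$: the pair $(l,j)$ is frozen, and the conditions defining $Z_{u[l\to j]}$ hold when $\zeta_{l,j}$ is replaced by the dominant class.

We have $\Pr[B_j]\le t^{-2}$. Outside $B_j$, the event $D_j$ holds exactly when $(l,j)$ is frozen and $Z_{u[l\to j]}$ holds.

Each $D_j$ is determined by $Y$ and the other $n-1$ labels, and these random variables do not depend on $j$. So there are at most $2^\Gamma$ different events $D_j$.

Suppose that the same event $D$ arises from $t$ values of $j$, none of them among the fixed entries of $u$. The corresponding forms $v_{u[l\to j]}$ are linearly independent, because each involves a coordinate that the others omit. They all vanish at $X$ when $D$ occurs and none of the $t$ events $B_j$ does. Evasiveness gives
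$$\Pr[D]\le\gamma(t)+1/t.$$
This bound therefore holds for $D_j$ with at most $t2^\Gamma+n\le M/t$ exceptional values of $j$. Averaging over $u$,
$$\Pr\big[Z_u,\ l\in J_u,\ (l,u_l)\text{ frozen}\big]\le\gamma(t)+3/t.$$
Summing over $l$ and applying Markov's inequality,
$$\Pr\big[Z_u,\ (l,u_l)\text{ frozen for at least }\theta n/2\text{ indices }l\in J_u\big]\le\frac2\theta\Big(\gamma(t)+\frac3t\Big).\tag{6}$$

*Step 5: Anticoncentration.* Fix $u$ and a value of $Y$ for which at least $\theta n/2$ of the pairs $(l,u_l)$, $l\in J_u$, are not frozen. Replace the conditional law of $\xi_u$ by the product of its marginals. This changes the probability of $Z_u$ by at most $\delta(u,Y)$.

Choose a real-linear map $F/F_X\to\mathbb R$ that is injective on the finitely many possible values of the terms $a_{u,l}\zeta_{l,u_l}$. For $l\in J_u$, let $W_l$ be the image of the $l$th term, or an independent Gaussian variable if $\zeta_{l,u_l}=*$. The $W_l$ are independent, and $Z_u$ implies $\sum W_l=0$. If $(l,u_l)$ is not frozen, every atom of $W_l$ has mass at most $1-t^{-2}$. Theorem 2.2 bounds the probability by
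$$C\big(\theta n/(2t^2)\big)^{-1/2}=C\sqrt{2/\theta}\,/\,t.$$
Together with (4), (5) and (6), this proves the theorem. ■

Evasiveness is preserved by every change of basis. We can therefore apply Theorem 3.1 in a basis made of random columns.

*Theorem 3.2:* Let $X\in\mathbb C^M$ be $\gamma$-evasive with $\gamma(1)<1$, and put
$$q=\Pr\big[X_1,\dots,X_{M-1}\text{ span a hyperplane that contains }X_M\big].\tag{7}$$
Then $q\le C(\gamma(t)+1/t)^{1/2}$, where $t=\lfloor(\log\log M)^{1/20}\rfloor$ and $C$ depends only on $\gamma(1)$.

*Proof:* Put $n=t^4$, $\beta=1-\gamma(1)$ and $\theta=\beta/2$. Take a list $W$ of $M-n$ copies of $X$, a list $U$ of $n-1$ copies, and copies $X_1',\dots,X_n'$, all independent of each other and of $X$. Let $\mathcal A$ be the event that $(U,W)$ spans a hyperplane containing $X$. Let $\mathcal B$ be the event that the matrix $G=[X_1',\dots,X_n',W]$ is invertible.

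Given $W$, these events are independent. Moreover, $\Pr[\mathcal B\mid W]\ge\beta\Pr[\mathcal A\mid W]$, since $X_n'$ avoids any given hyperplane with probability at least $\beta$. By Cauchy-Schwarz,
$$\Pr[\mathcal A\cap\mathcal B]\ge\beta q^2.$$

When $(U,W)$ spans a hyperplane, choose a linear form $y$ with that kernel. Given $(U,W)$, the values $y(X_l')$ are independent, and each is nonzero with probability at least $\beta$. By Hoeffding's inequality, at least $\theta n$ of them are nonzero, except with probability $e^{-\beta^2n/2}$. Since $y$ vanishes on $W$, on $\mathcal B$ we have
$$y(X)=\sum_{l=1}^ny(X_l')\,(G^{-1}X)(l).$$

Let $\rho(G,u)$ be the maximum of $\Pr_X\big[\sum_la_l(G^{-1}X)(u_l)=0\big]$ over all $a$ with at least $\theta n$ nonzero entries. Since $X$ is independent of $(G,U)$,
$$\beta q^2\le e^{-\beta^2n/2}+\mathbb E\big[\mathbf 1_{\mathcal B}\,\rho(G,(1,\dots,n))\big].$$
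The columns of $G$ are exchangeable, so the expectation is the same for every tuple of distinct indices. At least half of all tuples have distinct entries. For each invertible $G$, Theorem 3.1 applied to $G^{-1}X$ gives $\mathbb E_u\rho(G,u)\le C_\theta(\gamma(t)+1/t)$. Hence
$$\beta q^2\le e^{-\beta^2n/2}+2C_\theta\big(\gamma(t)+1/t\big).$$
■

*Corollary 3.1:* Fix a sequence with $0\le\gamma(d)<1$ and $\sum_d\gamma(d)<\infty$. Uniformly over $\gamma$-evasive $X\in\mathbb C^M$, the vectors $X_1,\dots,X_M$ form a basis with probability $1-o(1)$.

*Proof:* Put $\pi=\prod_d(1-\gamma(d))>0$. Let $e_d$ be the probability that $X_1,\dots,X_{M-d}$ are linearly independent and their span contains $X_M$. Then $e_d\le\gamma(d)$. On this event, the remaining $d-1$ vectors extend the span to a hyperplane with probability at least $\pi$, so $e_d\le q/\pi$. Decomposing by the first dependency, the probability of singularity is
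$$\sum_de_d\le\sum_d\min\{\gamma(d),q/\pi\}.$$
This tends to zero by Theorem 3.2 and dominated convergence. ■

*Remark 3.1:* Independent signs satisfy the hypothesis with $\gamma(d)=2^{-d}$ [15]. A uniform vector in $\mathbb F_2^M$ obeys the same bound, yet a uniform binary matrix is singular over $\mathbb F_2$ with probability about $0.71$. Characteristic zero enters our proof only in Step 5.

## IV. The Null Space of a Random Submatrix

The sequence $K/(K+d)$ is not summable, so Corollary 3.1 does not cover regular vectors. We close this gap by treating short and long circuits separately. Throughout this section, $X$ is $K$-regular.

Let $I+A$ be the Gram matrix of $X_1,\dots,X_M$. Obtain $B$ from $A$ by setting to zero all entries of modulus greater than $M^{-1/10}$. Write $B_S$ for the principal submatrix on $S$. The next proof combines Maurey's sampling method [23] with a halving of the support, in the manner of [24], [25].

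*Lemma 4.1:* For every $\varepsilon>0$ there is $c=c(K,\varepsilon)>0$ such that, with probability $1-O_{K,\varepsilon}(M^{-1/5})$:

I. Each row and column of $A-B$ has at most one nonzero entry.

II. $\|B_S\|\le\varepsilon$ whenever $|S|\le cM$.

*Proof:* Let $y$ be independent of a subfamily of the $X_j$. By Lemma 2.1 and a union bound,
$$\Pr\big[\,|X_j^\dagger y|>\sigma\|y\|_2\text{ for at least }l\text{ members}\,\big]\le\Big(\frac{2eK}{lM\sigma^4}\Big)^l.\tag{8}$$
Taking $l=2$ and $\sigma=M^{-1/10}$ in each row proves Part I.

Put $\sigma_l=l^{-1/2}(l/M)^{1/8}$. By (8), the $l$th largest modulus in every row of $A$ is at most $\sigma_l$ for all $3\le l\le cM$, except with probability
$$M\sum_{3\le l\le cM}\big(2eK\sqrt{l/M}\big)^l=O(M^{-1/2}).$$
Here $c$ is small enough that each term is at most half of the preceding one. For $|S|=s\le cM$, every column of $B_S$ then has squared norm at most
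$$2M^{-1/5}+\sum_{l\le s}\sigma_l^2\le6(s/M)^{1/5}.\tag{9}$$

Now let $s$ be a power of two with $M^{1/20}\le s\le cM$, and put $L=s/32$. Let $\mathcal N_s$ be the set of sums of $L$ vectors of the form $\pm e_j$ or $\pm ie_j$, where the $e_j$ are the standard basis vectors. Then
$$|\mathcal N_s|\le\binom{4M+L}L\le(160eM/s)^{s/32}.$$
For any vector $w$, write $y_w=\sum_jw(j)X_j$. Outside the support of $w$ we have $(Aw)(j)=X_j^\dagger y_w$. Apply (8) to these indices with $l=s/8$ and $\sigma=\sigma_s$. The total failure probability over $\mathcal N_s$ is at most
$$(160eM/s)^{s/32}\big(16eK\sqrt{s/M}\big)^{s/8}\le2^{-s}$$
when $c$ is small, and the sum over $s$ is negligible. By Part I, $Aw$ and $Bw$ differ in at most $L$ entries. Since $s/8+2L<s/4$, we may assume that for all these $s$ and all $w\in\mathcal N_s$,
$$\#\{j:|(Bw)(j)|>\sigma_s\|y_w\|_2\}<s/4.\tag{10}$$

Fix an outcome with these properties, and put $\lambda(s)=\max_{|S|=s}\|B_S\|$. Choose $S$ attaining $\lambda=\lambda(s)$, and a unit eigenvector $a$ of $B_S$ with eigenvalue $\pm\lambda$. Put $\nu=\|\operatorname{Re}a\|_1+\|\operatorname{Im}a\|_1\le\sqrt{2s}$.

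The vector $a/\nu$ is the mean of a random element of $\{\pm e_j,\pm ie_j:j\in S\}$. Let $w$ be the sum of $L$ independent copies of that element, and put $\tilde a=\nu w/L$. We have $\nu^2/L\le64$, and $\|A-B\|\le1$ by Part I. Using (9),
$$\mathbb E\|B_S(\tilde a-a)\|_2^2\le384(s/M)^{1/5},\qquad\mathbb E\|y_{\tilde a}\|_2^2\le\|y_a\|_2^2+64\le66+\lambda.$$
Choose $w$ for which both quantities are at most three times these bounds. Remove from $S$ the indices counted in (10), and the positions of the $s/4$ largest entries of $B_S(\tilde a-a)$ in modulus. At least $s/2$ indices remain, and each satisfies
$$\lambda|a(j)|=|(B_Sa)(j)|\le Cs^{-1/2}(s/M)^{1/10}(1+\lambda).$$
Let $a'$ be the restriction of $a$ to these indices. Since $a-a'$ has at most $s/2$ nonzero entries,
$$\lambda=|a^\dagger Ba|\le\lambda(s/2)+2\lambda\|a'\|_2.$$
It follows that
$$1+\lambda(s/2)\ge\big(1+\lambda(s)\big)\big(1-2C(s/M)^{1/10}\big).$$

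For $s<M^{1/20}$, the bound on the entries of $B$ gives $\lambda(s)\le M^{-1/20}$. Iterating over powers of two,
$$1+\lambda(s)\le\frac{1+M^{-1/20}}{1-C'c^{1/10}}\le1+\varepsilon$$
for small $c$. Halving $c$ covers the sizes that are not powers of two. ■

*Lemma 4.2:* Let $0<c<1$ and $1\le j\le M$. Let $p_j$ be the probability that $X_1,\dots,X_{j-1}$ are linearly independent and $X_1,\dots,X_j$ contain a circuit with more than $cM$ elements. With $q$ as in (7),
$$p_j\le(M-j+1)^K(1-c)^{M-j}\,q/c.$$

*Proof:* Let $\mathcal R$ be the event that $X_1,\dots,X_M$ have rank $M-1$ and their unique circuit has more than $cM$ elements. Given $\mathcal R$ and the size of the circuit, its index set is uniform. It contains $M$ with probability at least $c$, and then the event in (7) occurs. Hence $\Pr[\mathcal R]\le q/c$. Also, given $\mathcal R$, the circuit lies in $[j]$ with probability at most $(1-c)^{M-j}$.

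Conversely, suppose that the event defining $p_j$ occurs. By Lemma 2.1, all of the remaining $M-j$ vectors raise the rank with probability at least
$$\prod_{d=2}^{M-j+1}\frac d{d+K}\ge(M-j+1)^{-K}.$$
In that case $\mathcal R$ occurs with its circuit in $[j]$. Comparing the two estimates proves the lemma. ■

*Theorem 4.1:* Let $X\in\mathbb C^M$ be $K$-regular, and let $0\le\mu<1$. The probability that $X_1,\dots,X_M$ are linearly dependent while $|X_j^\dagger X_l|\le\mu$ for all $j\ne l$ is
$$O_{K,\mu}\big((\log\log M)^{-1/40}\big).$$

*Proof:* Apply Lemma 4.1 with $\varepsilon=(1-\mu)/2$. If its conclusions hold and all inner products have modulus at most $\mu$, then $\|A-B\|\le\mu$. The Gram matrix of any $cM$ or fewer of the vectors is then positive definite, so every circuit has more than $cM$ elements.

The probability in question is therefore at most $O(M^{-1/5})+\sum_jp_j$. Lemma 4.2 gives $\sum_jp_j=O(q)$. Theorem 3.2 and Lemma 2.1 give $q=O((\log\log M)^{-1/40})$. ■

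*Corollary 4.1:* Fix $K$ and $\mu<1$. Each of the following matrices is invertible with probability $1-O((\log\log M)^{-1/40})$.

I. A submatrix formed by a uniformly random set of $M$ columns of an $M\times N$ frame that has coherence at most $\mu$ and whose random column is $K$-regular. This includes all projective 2-designs of coherence at most $\mu$.

II. An $M\times M$ sign matrix with i.i.d. rows, if the entries of a row are unbiased and six-wise independent.

*Proof:* For Part I, taking $y$ to be a column in Lemma 2.1 gives $N\ge M^2/(2K)$. Thus $M$ independent draws are distinct with probability at least $e^{-2K}$. Condition on this event and apply Theorem 4.1. A 2-design is $1$-regular because it is a tight frame with
$$\mathbb E(X^\dagger AX)^2=\frac{(\operatorname{tr}A)^2+\|A\|_F^2}{M(M+1)}.$$

For Part II, four-wise independence makes a normalized row $2$-regular. Six-wise independence gives $\mathbb E|X_1^\dagger X_2|^6\le15/M^3$. So all inner products have modulus at most $1/2$, except with probability $O(1/M)$, and Theorem 4.1 applies. ■

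*Remark 4.1:* Six cannot be replaced by five in Part II. The dual of the extended double-error-correcting BCH code gives five-wise independent signs and has only $2M^2$ words. Two rows then coincide with probability bounded away from zero.

## V. Delsarte-Goethals Frames of Every Order

We now prove the two statements of the introduction.

*Theorem 5.1:* There is an absolute constant $C$ with the following property. Let $\Phi$ be an $M\times N$ DGF or EDGF of any order $0\le r\le(m-1)/2$, and let $S$ be a uniformly random set of $k$ columns.

I. If $k=M$, then $S$ is a basis with probability at least $1-C(\log\log M)^{-1/40}$.

II. If $k\le M-C\log N$, then with probability at least $1-CM^{-1/5}$, the set $S$ is linearly independent and its span contains no other column. For every such $S$, Lebesgue-almost every real or complex $\alpha$ supported on $S$ is the only $k$-sparse vector with measurements $\Phi\alpha$.

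*Proof:* Part I follows from Lemma 2.2, the coherence bound $1/\sqrt2$, and Corollary 4.1.

For Part II, draw columns $X_1,\dots,X_M$ independently. Since $N\ge M^2$, they are distinct with probability at least $1/2$, and then the first $k$ form a uniform $k$-set. It suffices to bound the probability that the samples are distinct and the conclusion fails.

*Short circuits.* Call two different columns *close* if their inner product has squared modulus greater than $m^{-3}$. If $r\le m/4$, then (1) shows that there are no close pairs.

If $r>m/4$, then $N\ge2^{m^2/4}$. Identity columns are close to no column, and for the others closeness requires $\operatorname{rank}(P\oplus P')<3\log_2m$. Hence each column is close to at most $\Delta=M2^{6m\log_2m}$ others. The probability that two samples are close to each other, or to a common column, is at most $M^2(\Delta+\Delta^2)/N\le1/M$. Discard this event.

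Apply Lemma 4.1 with $K=1$ and $\varepsilon=1/10$, and decrease $c$ so that $c\le1/2000$. Outside an event of probability $O(M^{-1/5})$, the Gram matrix of any $cM$ or fewer samples has least eigenvalue at least
$$1-m^{-3/2}-1/10\ge4/5.\tag{11}$$

Next fix a column $\varphi$, and sum those terms $|X_j^\dagger\varphi|^2$ that lie in $(200/M,\,m^{-3}]$. By Lemma 2.1, this sum has mean at most
$$M\cdot\frac M{200}\cdot\frac2{M^2}=\frac1{100}.$$
By Chernoff's bound, it exceeds $1/10$ with probability at most $(e/10)^{m^3/10}$. Since $N\le2^{m^2}$, the sum is at most $1/10$ for every $\varphi$, except with probability $1/M$.

Suppose that a column $\varphi$ lies in the span of samples $X_j$, $j\in J$, all different from $\varphi$, where $|J|\le cM$. By (11),
$$\sum_{j\in J}|X_j^\dagger\varphi|^2\ge4/5.$$
However, at most one sample is close to $\varphi$, and it contributes at most $1/2$. The terms in $(200/M,m^{-3}]$ contribute at most $1/10$. The remaining terms contribute at most $200c\le1/10$. This is a contradiction. So no circuit of size at most $cM$ lies in $S$, or in $S$ together with one more column.

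*Long circuits.* The probability that the first circuit among $X_1,\dots,X_k$ exists and has more than $cM$ elements is $\sum_{j\le k}p_j$. The probability that these vectors are linearly independent and form such a circuit with some further column is at most $Np_{k+1}$. By Lemma 4.2, using only $q\le1$, the total is at most
$$\frac Nc\sum_{d\ge M-k}d(1-c)^{d-1}.$$
This is at most $1/N$ when $M-k\ge C\log N$. The first assertion of Part II follows.

*Uniqueness.* We finish with the standard argument for generic coefficients [5]. Let $S'\ne S$ be another set of $k$ columns. If its span contained that of $S$, the two spans would be equal, and the span of $S$ would contain another column. So the vectors $\alpha\in\mathbb C^S$ with $\Phi\alpha\in\operatorname{span}S'$ form a proper subspace, which also meets $\mathbb R^S$ in a proper subspace. There are finitely many $S'$, and $\Phi$ is injective on $\mathbb C^S$. ■

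*Remark 5.1:* Part I cannot follow from tightness and coherence $O(1/\sqrt M)$ alone. Take the block-diagonal sum of two DGFs of order zero, each with $M/2$ rows. It is a tight frame of coherence $\sqrt{2/M}$. A basis must contain exactly $M/2$ columns from each block, and a random $M$-set does so with probability $O(M^{-1/2})$.

## VI. Conclusion

The null space of a Delsarte-Goethals frame of any order corrects almost every pattern of $M$ erasures, which is the most that its redundancy allows. On most supports, generic sparse vectors are identifiable up to sparsity $M-O(\log N)$, while identifiability is impossible at sparsity $M$. We do not expect the rate in Part I of Theorem 5.1 to be sharp. It remains open whether Part II holds at $k=M-1$.
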